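# Learning All Recursively Enumerable Languages from Good Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies identification of recursively enumerable (r.e.) languages from *good examples*. The good examples for a language are computed from any of its grammars in a hypothesis space, and the learner must succeed on every correct finite sample that contains them. We settle the three problems left open by Jain, Lange and Nessel in their study of this model.

For informant examples, we show that the class of *all* r.e. languages is identifiable in the limit from good examples. Five negative good examples per grammar suffice, and one does not. We also show that class comprising finite identification from good informant examples has exactly the power of behaviourally correct identification from informant.

For text examples, class comprising finite identification coincides with set-driven behaviourally correct identification. In contrast, some behaviourally correctly identifiable class cannot be identified from good text examples even in the limit.

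*Keywords:* Inductive inference, good examples, behaviourally correct learning, non-clashing teaching.

## 1 Introduction

In Gold's model [10], a learner reads an endless presentation of a language and must eventually settle on a grammar for it. A teacher who knows the language may do better by choosing finitely many examples. Freivalds, Kinber and Wiehagen [8] formalized this for recursive functions. The teacher computes *good examples* from a description of the target. The learner must succeed on every correct finite superset of them, so the teacher cannot simply encode the answer. A *finite* learner gives one answer. A *limit* learner may revise its answer to the given sample finitely often. For functions, finite learners have the power of behaviourally correct learners, and limit learners can identify all recursive functions [8].

Lange, Nessel and Wiehagen [16] studied the model for indexed families of recursive languages. Jain, Lange and Nessel [12] extended it to r.e. languages, and theirs is the work closest to ours. They distinguish positive (text) examples from positive and negative (informant) examples. In the class comprising setting this gives four learning types: *CTxtGFin*, *CTxtGEx*, *CInfGFin* and *CInfGEx*. They separate finite from limit learning, and they prove the bounds

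$$\mathit{TxtEx}\subseteq \mathit{CInfGFin}\subseteq \mathit{InfBc},\qquad \mathit{TxtBc}\subseteq \mathit{CInfGEx},$$

$$\mathit{CTxtGFin}\subset \mathit{TxtBc},\qquad \mathit{TxtEx}\subset \mathit{CTxtGEx}.$$

They close with three questions, which to our knowledge have remained open. Is $\mathit{TxtBc}\subseteq\mathit{CTxtGEx}$? Is $\mathit{InfBc}\subseteq\mathit{CInfGEx}$? Is the inclusion $\mathit{CInfGFin}\subseteq\mathit{InfBc}$ proper?

Several other lines of work are related. Baliga, Case and Jain [2] supply finitely many negative examples together with a complete text, without requiring these examples to be computable. Goldman and Mathias [11] study efficient teaching that is robust against added examples. Kirkpatrick, Simon and Zilles [14] express this robustness by a *non-clashing* condition, of which we use an effective form. Doskoč and Kötzing [7] give normal forms for semantically conservative learners from text. Mohrin [17] shows that behaviourally correct learners from informant can be made weakly monotone: a later conjecture includes any earlier one that still fits the data. Good examples call for equality of the two conjectures, and we obtain this in Section 5.1.

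Our main results determine the power of good informant examples. The class of all r.e. languages is identifiable in the limit, with at most five negative good examples per grammar (Theorem 4). Hence *CInfGEx* contains every indexable class. One negative example is not enough (Theorem 5). For finite learning we prove $\mathit{CInfGFin}=\mathit{InfBc}$ (Theorem 3). The corresponding constructions in [12] dispose of a faulty hypothesis by turning it into a language known to lie outside the target class. The main difficulty here is to do without such languages.

For text examples, we characterize *CTxtGFin* (Theorem 1) and show that $\mathit{TxtBc}\not\subseteq\mathit{CTxtGEx}$ (Theorem 2). The inclusion does hold for classes of infinite languages, even with a finite learner (Corollary 1).

## 2 Preliminaries

For recursion theory we follow [18,19]. $N$ is the set of natural numbers, and $[a,b]$ and $[a,b)$ are intervals in $N$. Proper inclusion is written $\subset$. The elements of $\overline L=N\setminus L$ are called the *zeros* of $L$. We fix an acceptable numbering $W_0,W_1,\ldots$ of the class $\mathcal E$ of all r.e. languages, with recursive increasing approximations $W_{e,s}\subseteq[0,s)$. A second subscript has the same meaning for other uniformly r.e. families. $K$ is the halting set. Finite sets are given by canonical indices.

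A *hypothesis space* is a uniformly r.e. sequence of languages. A class is *indexable* if it is the range of a hypothesis space.

For binary strings, $\rho\preceq\rho'$ means that $\rho$ is a prefix of $\rho'$, and $\Lambda$ is the empty string. $\mathrm{Pos}(\rho)$ and $\mathrm{Neg}(\rho)$ are the sets of positions at which $\rho$ has a one and a zero, respectively. $L[n]$ is the string of the first $n$ values of the characteristic function of $L$. We write $\rho\prec L$ if $\rho=L[\,|\rho|\,]$.

### 2.1 Identification from text

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers in it. A *learning machine* is a partial recursive function on finite sequences. We read $W_{M(\sigma)}$ as $\emptyset$ when $M(\sigma)$ is undefined.

**Definition 1** ([10,5]). $M$ *TxtBc-identifies* $L$ if, on every text for $L$, it outputs a grammar for $L$ on almost all initial segments. It *TxtEx-identifies* $L$ if, in addition, these outputs converge on every such text. $M$ is *set-driven* if $M(\sigma)$ depends only on $\mathrm{content}(\sigma)$.

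*TxtBc* and *TxtEx* consist of the indexable classes whose members are all identified by one machine in the respective sense. *TxtSdBc* is defined like *TxtBc*, with set-driven machines.

We need the behaviourally correct form of the locking sequence lemma.

**Lemma 1** ([3,13]). *Suppose $M$ TxtBc-identifies $L$. Every finite sequence over $L\cup\{\#\}$ extends to a locking sequence, that is, a sequence $\sigma$ over $L\cup\{\#\}$ with $W_{M(\sigma\sigma')}=L$ for all finite sequences $\sigma'$ over $L\cup\{\#\}$.*

Up to the choice of grammars, a set-driven machine is a uniformly r.e. family $(V_D)$ indexed by the finite sets. By Lemma 1, it TxtBc-identifies $L$ iff $L$ has a *locking set*. This is a finite $T\subseteq L$ such that $V_D=L$ for all finite $D$ with $T\subseteq D\subseteq L$.

### 2.2 Identification from informant

An *informant* for $L$ lists all numbers, each labelled according to its membership in $L$. For a finite segment $\tau$ of an informant, $\mathrm{Pos}(\tau)$ and $\mathrm{Neg}(\tau)$ are its positively and negatively labelled numbers. The *canonical* informant lists the numbers in increasing order, and we identify its segments with the strings $L[n]$. *InfBc* is defined like *TxtBc*, with informants in place of texts.

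## 3 Learning from good examples

The following criteria are those of [12].

**Definition 2.** An indexable class $\mathcal L$ is in *CInfGFin* if there are a hypothesis space $(H_i)$ containing all members of $\mathcal L$, recursive maps $G_p,G_n$ from $N$ to finite sets, and a machine $M$ such that, whenever $H_i\in\mathcal L$,

(a) $G_p(i)\subseteq H_i$ and $G_n(i)\subseteq\overline{H_i}$;

(b) if $G_p(i)\subseteq\mathrm{Pos}(\tau)\subseteq H_i$ and $G_n(i)\subseteq\mathrm{Neg}(\tau)\subseteq\overline{H_i}$, then $M(\tau)$ is an index $j$ with $H_j=H_i$.

For *CInfGEx*, the machine has a second argument, and $\lim_t M(\tau,t)$ replaces $M(\tau)$. For *CTxtGFin* and *CTxtGEx* there is no $G_n$, and the inputs are the sequences $\sigma$ with $G_p(i)\subseteq\mathrm{content}(\sigma)\subseteq H_i$. The *class preserving* types, written with *P* in place of *C*, also require $\mathcal L=\{H_i\mid i\in N\}$.

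It is convenient to treat a hypothesis and its good examples as one object.

**Definition 3.** A *lesson* is a triple $(P,Q,H)$, where $H$ is r.e. and $P\subseteq H$ and $Q\subseteq\overline H$ are finite. We call $H$ its *language* and $Q$ its *negative set*. Lessons $(P,Q,H)$ and $(P',Q',H')$ *clash* if

$$H\ne H',\qquad P\subseteq H',\qquad P'\subseteq H,\qquad Q\cap H'=Q'\cap H=\emptyset .$$

A sequence of lessons $(P_i,Q_i,H_i)$ is *effective* if $P_i$, $Q_i$ and a grammar for $H_i$ can be computed from $i$.

The next lemma is the effective counterpart of the non-clashing criterion of [14].

**Lemma 2.** *An effective sequence of lessons provides a hypothesis space and good examples witnessing $\{H_i\mid i\in N\}\in\mathit{PInfGEx}$ iff no two of its lessons clash.*

**Proof.** If lessons $i$ and $j$ clash, the sample with positive part $P_i\cup P_j$ and negative part $Q_i\cup Q_j$ requires two different languages as the answer.

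Suppose there is no clash. Let $M(\tau,t)$ be the least $i\le t$ with

$$P_i\subseteq\mathrm{Pos}(\tau)\subseteq H_{i,t}\quad\text{and}\quad Q_i\subseteq\mathrm{Neg}(\tau)\subseteq\overline{H_{i,t}},$$

or $0$ if there is none. For each $i$ the outcome of this test stabilizes. If $\tau$ is a correct sample for $H_j$ containing the good examples of $j$, then $j$ passes in the limit. Hence $M$ converges to the least $i$ that passes in the limit. Lessons $i$ and $j$ would clash unless $H_i=H_j$. $\square$

## 4 Results for good text examples

We first locate *CTxtGFin* exactly.

**Theorem 1.** $\mathit{CTxtGFin}=\mathit{TxtSdBc}$.

**Proof.** Running a *CTxtGFin*-learner on the sorted content of the input gives a set-driven *TxtBc*-learner.

Conversely, let $(V_D)$ identify $\mathcal L$. For a finite set $D$ put $S_n=D\cup V_{D,n}$. Call $n$ *certified for $D$* if

(i) $V_{S_n}\not\subseteq S_n$, and

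(ii) $V_{E,n}\subseteq V_{E'}$ for all $E,E'$ with $D\subseteq E\subseteq S_n$ and $D\subseteq E'\subseteq S_n$.

These conditions are r.e. Let $H_D$ be the union of $D$ and all $S_n$ with $n$ certified for $D$. We use the hypothesis space $(H_D)$, with $D$ as the set of good examples for index $D$. The learner outputs the index $\mathrm{content}(\sigma)$. Fix $L\in\mathcal L$.

*Case 1: $L$ is finite.* Then $V_L=L$, so $H_L=L$. If $H_D=L$ with $D\neq L$, then $L=S_n$ for some $n$ certified for $D$, contrary to (i). Thus $L$ has just one index, and its good examples exhaust $L$.

*Case 2: $L$ is infinite.* If $E$ is a locking set for $L$, then every $n$ is certified for $E$, and $H_E=L$. Now let $H_D=L$. Infinitely many $n$ are certified for $D$. By (ii), $V_E$ is the same language for all finite $E$ with $D\subseteq E\subseteq L$. Some such $E$ is a locking set, so this language is $L$. Hence every such $E$ is a locking set and satisfies $H_E=L$. $\square$

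Theorem 11 of [12] places every *TxtEx*-class of infinite languages in *CTxtGFin*. We can now replace this by an equivalence. The proof uses the known method for removing order dependence from behaviourally correct learners [4,6].

**Corollary 1.** *An indexable class of infinite languages is in CTxtGFin iff it is in TxtBc.*

**Proof.** By Theorem 1 it suffices to replace a *TxtBc*-learner $M$ for the class by a set-driven one. Order finite sequences by their codes. Let $\Sigma_D$ be the set of sequences over $D\cup\{\#\}$ of length at most $\mathrm{card}(D)$. Put $x$ into $V_D$ if there is $\sigma\in\Sigma_D$ such that

- $x\in W_{M(\sigma\sigma')}$ for all $\sigma'\in\Sigma_D$, and
- for each $\eta<\sigma$ in $\Sigma_D$ there is $\eta'\in\Sigma_D$ with $x\in W_{M(\eta\eta')}$.

Let $\sigma_0$ be a locking sequence for a member $L$. For each $\eta\le\sigma_0$ over $L\cup\{\#\}$, choose $\eta^*$ such that $\eta\eta^*$ is locking. Since $L$ is infinite, there is a finite $T\subseteq L$ such that $\Sigma_T$ contains all these $\eta$ and $\eta^*$.

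Let $D$ be finite with $T\subseteq D\subseteq L$. Then $\sigma_0$ puts every element of $L$ into $V_D$. Suppose $\sigma$ puts $x$ into $V_D$. If $\sigma\le\sigma_0$, then $x\in W_{M(\sigma\sigma^*)}=L$. Otherwise $x\in W_{M(\sigma_0\eta')}=L$ for some $\eta'\in\Sigma_D$. So $T$ is a locking set. $\square$

When finite languages are present, even limit learning may fail. The class below is obtained by moving the example in [12, Theorem 1(b)] one level up the arithmetical hierarchy.

**Theorem 2.** $\mathit{TxtBc}\setminus\mathit{CTxtGEx}\neq\emptyset$.

**Proof.** Let $\varphi^K_0,\varphi^K_1,\ldots$ be the standard list of partial $K$-recursive functions. Let $R(i,n)$ say that $\varphi_i^K(i)$ is defined and at least $n$. This predicate is $\Sigma_2$, so $R(i,n)\Leftrightarrow\exists w\,\forall t\;r(i,n,w,t)$ for a recursive $r$. With a recursive pairing function $\langle\cdot,\cdot\rangle$, put

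$$L_i=\{\langle i,x\rangle\mid x\in N\},\qquad L_{i,n}=\{\langle i,x\rangle\mid x\le n\},$$

and let $\mathcal L=\{L_i\mid i\in N\}\cup\{L_{i,n}\mid R(i,n)\}$.

Let $A_{i,n,w}$ be $L_{i,n}$ if $\forall t\;r(i,n,w,t)$, and $L_i$ otherwise. These sets are uniformly r.e. For each $i$, $R(i,n)$ fails for almost all $n$, so their range is $\mathcal L$.

On an input $\sigma$ with nonempty content inside $L_i$ and largest second coordinate $n$, conjecture $\bigcap_{w\le|\sigma|}A_{i,n,w}$. If the target is $L_{i,n}$, this is correct once all its elements have appeared and $|\sigma|$ exceeds a witness for $R(i,n)$. If the target is $L_i$, it is correct as soon as $R(i,n)$ fails. Thus $\mathcal L\in\mathit{TxtBc}$.

Suppose $M$ *CTxtGEx*-identifies $\mathcal L$ in the hypothesis space $(H_j)$. Let $\sigma_{i,n}$ list $L_{i,n}$. Given $i$, use the oracle $K$ to search for $n,t,j$ such that

- $M(\sigma_{i,n},t)=j$, and $M$ gives no other output on $(\sigma_{i,n},t')$ for any $t'>t$;
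- $\langle i,n+1\rangle\in H_j$.

The search succeeds, because $L_{i,n}$ contains the good examples of a fixed index for $L_i$ when $n$ is large. Let $h(i)$ be the $n$ found. If $L_{i,n}$ belonged to $\mathcal L$, then $M$ would converge on $\sigma_{i,n}$ to an index for $L_{i,n}$, and $j$ is not such an index. So $R(i,h(i))$ fails for all $i$. But $h=\varphi_i^K$ for some $i$, and then $R(i,h(i))$ holds. $\square$

Theorem 4(b) of [12] states that $\mathit{CTxtGEx}\not\subseteq\mathit{TxtBc}$. The two types are therefore incomparable.

## 5 Results for good informant examples

### 5.1 Finite identification

Call a family $(H_\rho)$ of sets, indexed by all binary strings, *coherent* if $\rho\prec H_\rho$ for all $\rho$ and

$$\rho\preceq\rho'\prec H_\rho\quad\Longrightarrow\quad H_{\rho'}=H_\rho .$$

The following lemma turns any behaviourally correct learner into such a family. Its proof uses a tree of strategies, cf. [19].

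**Lemma 3.** *For every machine $M$ there is a uniformly r.e. coherent family that contains every language InfBc-identified by $M$.*

**Proof.** List the binary strings as $\tau_0,\tau_1,\ldots$ with $|\tau_e|\le e$, and put $V_e=W_{M(\tau_e)}$. Initially $H_\rho=\mathrm{Pos}(\rho)$. During the construction, $H_\rho$ denotes the finite set enumerated so far.

The strategies are the nodes of a binary tree. A node $\alpha$ of length $e$ tries to copy $V_e$ into the family. It may hold two parameters, a *floor* $m(\alpha)$ and a *ceiling* $c(\alpha)$. Initially no node has parameters.

*Stage $s\ge1$.* Starting at the root, visit nodes of lengths $0,\ldots,s-1$. At a node $\alpha$ of length $e$ proceed as follows.

1. If $\alpha$ has no parameters, set $m(\alpha)=c(\alpha)=s$ and go on to $\alpha1$.
2. Otherwise let $m=m(\alpha)$, $c=c(\alpha)$ and $S=V_{e,s}\cap[0,c)$. Test whether $\tau_e\prec S$ and $H_{S[n]}\subseteq S$ for all $n\in[m,c]$. If not, go on to $\alpha1$.
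3. If the test succeeds, $\alpha$ *acts*. If $H_{S[m]}\ne S$, let $p=\min(S\setminus H_{S[m]})$ and enumerate $S$ into $H_{S[n]}$ for all $n$ with $p<n\le c$. In either case set $c(\alpha)=s$, cancel the parameters of all nodes $\gamma\succeq\alpha1$, and go on to $\alpha0$.

*End of stage $s$.*

In step 3 we have $|\tau_e|\le e<m\le p<c\le s$. This gives the following fact.

$(*)$ If a node $\alpha$ of length $e$ changes $H_\rho$ at stage $s$, then $|\rho|>m(\alpha)$ and $\tau_e\preceq\rho\prec V_{e,s}$. The numbers it adds lie in $V_e\cap[0,s)$.

*Claim 1. The family is coherent at all times and in the limit.*

It is coherent initially. Consider an action in which $p$ is defined. The test gives $H_{S[c]}=S$, and so $H_{S[n]}=S$ for all $n\ge c$ by coherence. Call the strings $S[n]$ with $n>p$ *affected*. After the action all affected strings carry the set $S$, and no other set has changed. In particular $\rho\prec H_\rho$ still holds.

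Suppose $\rho\preceq\rho'\prec H_\rho$ after the action. If $\rho$ is affected, so is $\rho'$, and both carry $S$. If neither is affected, the earlier coherence applies. In the remaining case $\rho\preceq S[p]$ and $S[p+1]\prec H_\rho$. Before the action we then had $H_{S[p]}=H_\rho\ni p$. But we also had $S[m]\preceq S[p]\prec H_{S[m]}$, whence $H_{S[p]}=H_{S[m]}\not\ni p$. So this case does not occur.

If $\rho\preceq\rho'\prec H_\rho$ holds in the limit, it holds at almost all stages. The two sets agree at these stages, and hence in the limit. This proves Claim 1.

The *true path* starts at the root. It continues from $\alpha$ to $\alpha0$ if $\alpha$ acts infinitely often, and to $\alpha1$ otherwise. By induction, each node on it is visited infinitely often and cancelled only finitely often.

*Claim 2. If a node of length $e$ on the true path acts infinitely often, then $V_e$ belongs to the family.*

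Let $m$ be the final floor of the node, and let $\rho=V_e[m]$. The sets $S$ used in its actions converge to $V_e$. Almost all of them have $S[m]=\rho$, so the tests give $H_\rho\subseteq V_e$ in the limit. If equality holds we are done. Otherwise let $p=\min(V_e\setminus H_\rho)$. Almost all actions use this $p$ and leave $H_{V_e[p+1]}=S$. Hence $H_{V_e[p+1]}=V_e$ in the limit. This proves Claim 2.

Now let $M$ InfBc-identify $L$, and suppose that $L$ is not in the family.

Only finitely many $d$ satisfy $\tau_d\prec L$ and $V_d\ne L$. For each of them, $V_{d,s}$ and $L$ differ at some fixed position for almost all $s$. Each stage changes only finitely many sets. By $(*)$, there is therefore an $n_0$ such that, for $n\ge n_0$, the set $H_{L[n]}$ is changed only by nodes $\gamma$ with $V_{|\gamma|}=L$.

Choose $e\ge n_0$ with $\tau_e\prec L$ and $V_e=L$. Let $\alpha$ be the node of length $e$ on the true path. By Claim 2 it acts finitely often. So it has final parameters $m$ and $c$, where $n_0<m\le c$ and the ceiling was set at stage $c$. After stage $c$, neither $\alpha$ nor any $\beta$ with $\beta1\preceq\alpha$ acts.

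*Claim 3. For $n\in[m,c]$, no node $\gamma$ changes $H_{L[n]}$ after stage $c$.*

We have just excluded $\gamma=\alpha$ and $\gamma1\preceq\alpha$. Three cases remain.

*Case 1: $\gamma0\preceq\alpha$.* Then $\gamma$ is on the true path and acts infinitely often. By Claim 2, $V_{|\gamma|}\ne L$. So $\gamma$ never changes $H_{L[n]}$.

*Case 2: $\beta0\preceq\gamma$, where $\beta=\alpha$ or $\beta1\preceq\alpha$.* Then $\gamma$ is not visited after stage $c$.

*Case 3: $\beta1\preceq\gamma$, where $\beta=\alpha$ or $\beta0\preceq\alpha$.* If $\beta$ acted at stage $c$, it cancelled the parameters of $\gamma$. Otherwise $\beta=\alpha$, and $\alpha$ had no parameters when it was visited at stage $c$. Then its extensions had none either, since parameters are assigned from the root downwards and cancelled on whole subtrees. In both situations every later floor of $\gamma$ is at least $c$, and $(*)$ applies. This proves Claim 3.

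By Claim 3 and $(*)$, we have $H_{L[n]}\subseteq L\cap[0,c)$ at all times, for all $n\in[m,c]$. At a sufficiently late visit to $\alpha$, the set $S$ equals $L\cap[0,c)$. Then $\alpha$ acts, a contradiction. $\square$

This closes the gap between the bounds $\mathit{TxtEx}\subseteq\mathit{CInfGFin}\subseteq\mathit{InfBc}$ of [12].

**Theorem 3.** $\mathit{CInfGFin}=\mathit{InfBc}$. *Moreover, every class in InfBc is contained in a class in PInfGFin.*

**Proof.** Every informant for a target eventually includes the good examples of a fixed index for it. Hence $\mathit{CInfGFin}\subseteq\mathit{InfBc}$, as noted in [12].

Conversely, take the family of Lemma 3 as hypothesis space. Give the index $\rho$ the good examples $\mathrm{Pos}(\rho)$ and $\mathrm{Neg}(\rho)$. On a sample $\tau$, output the longest string $\rho'$ with $\mathrm{Pos}(\rho')\subseteq\mathrm{Pos}(\tau)$ and $\mathrm{Neg}(\rho')\subseteq\mathrm{Neg}(\tau)$. This is the usual passage to the canonical informant, cf. [1]. If $\tau$ is correct for $H_\rho$ and contains the good examples of $\rho$, then $\rho\preceq\rho'\prec H_\rho$. So $H_{\rho'}=H_\rho$. $\square$

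A learner is *semantically conservative* [15,17] if it keeps its conjectured language as long as that language fits the data. By coherence, the learner just described has this property on every informant.

**Corollary 2.** *Every class in InfBc is InfBc-identified by a total learner that is semantically conservative on all informants and consistent with the data on all canonical informants.*

### 5.2 Identification in the limit

We come to the main theorem.

**Theorem 4.** $\mathcal E\in\mathit{PInfGEx}$, *with at most five negative good examples for each index.*

The proof has three parts. First we construct lessons with the help of the oracle $K$. Then we replace the oracle by an approximation. Finally we add the finite languages and the languages with few zeros.

As in Friedberg's construction [9] and in [12], a hypothesis based on a wrong guess is repaired by enlarging it. Here we add all numbers up to some bound, except for its own negative examples. In the first two parts all negative sets have the same size. This will ensure that a repaired lesson can interfere only with lessons having the same negative set.

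Call a string *long* if it ends in $0$ and has at least six zeros. Using $K$, we construct *anchors*. An anchor is a pair $(\tau,A)$, where $A$ is an r.e. language, given by a grammar, and $\tau\prec A$. It *covers* a string $\rho$ if $\tau\preceq\rho$ and $\mathrm{Pos}(\rho)\subseteq A$.

We start with the anchor $(\Lambda,N)$. Step $z$ adds at most one anchor, whose string is long and has length $z+1$.

For a long string $\rho$, consider the anchors that cover $\rho$ and have strings shorter than $\rho$. The one with the longest string is the *base* of $\rho$, and $B(\rho)$ denotes its language. Call $\rho$ *old* if $\rho\prec B(\rho)$, and *new* otherwise. For new $\rho$, put

$$x(\rho)=\min\bigl(\mathrm{Neg}(\rho)\cap B(\rho)\bigr).$$

For strings of length $z+1$, all of this can be computed with $K$ before step $z$.

*Step $z$.* Find the least $e\le z$ such that $\rho=W_e[z+1]$ is long and new. If there is one, say that $e$ *acts*, and add the anchor $(\rho,\,W_e\cap B(\rho))$.

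**Lemma 4.**

(a) *If an anchor $(\tau,A)$ covers a long string $\rho$ and $|\tau|<|\rho|$, then $B(\rho)\subseteq A$. The languages of the anchors covering any given string form a chain.*

(b) *Every coinfinite r.e. set is the language of an anchor.*

**Proof.** (a) Use induction on $|\rho|$. Let $(\tau',A')$ be the base of $\rho$. If it differs from $(\tau,A)$, then $|\tau|<|\tau'|<|\rho|$ and $(\tau,A)$ covers $\tau'$. So $A'\subseteq B(\tau')\subseteq A$. The same two inclusions then apply to any two anchors covering a common string.

(b) We show by induction that each $e$ acts finitely often. Choose $z_0\ge e$ such that no $d<e$ acts from step $z_0$ on. From then on, any added anchor with string $\rho\prec W_e$ is added by $e$, since $e$ is eligible at that step.

Suppose $e$ acts with the string $\rho$. As $\rho$ is new, $B(\rho)\not\subseteq W_e$. So the base of $\rho$ was not added by $e$, and it is one of the finitely many anchors present before step $z_0$.

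Suppose $e$ acts again with a longer string $\rho'$. Again $B(\rho')\not\subseteq W_e$. By (a), the anchor $(\rho,W_e\cap B(\rho))$ does not cover $\rho'$. Hence $\mathrm{Pos}(\rho')\not\subseteq B(\rho)$, and $\rho$ and $\rho'$ have different bases. Thus $e$ acts finitely often.

It follows that only finitely many anchors have strings $\prec W_e$, and that almost all long $\rho\prec W_e$ are old. If $W_e$ is coinfinite, one anchor $(\tau,A)$ is therefore the base of infinitely many old strings $\rho\prec W_e$. They all satisfy $\rho\prec A$, so $A=W_e$. $\square$

Next we assign five-element sets to the long strings. Whenever a choice is needed, we take the least possibility. For new $\rho$, call a five-element subset of $\mathrm{Neg}(\rho)$ *admissible* if it contains $x(\rho)$ and the two largest elements of $\mathrm{Neg}(\rho)$. Since $\rho$ has at least six zeros, there are at least three admissible sets. After step $z$, treat the long strings of length $z+1$ as follows.

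1. For each old $\rho$, let $(\tau,A)$ be its base. Since $\rho\prec A$, we have $A\ne N$, so $\tau$ is long and new. *Reserve* a set $R(\rho)$ consisting of $z$ and four elements of $\mathrm{Neg}(\tau)$, among them $|\tau|-1$ and $x(\tau)$.
2. If step $z$ added an anchor with string $\rho$, reserve an admissible set $R(\rho)$ that is not yet reserved.
3. For each new $\rho$, choose an admissible set $U(\rho)$ that is not reserved.

These choices are possible. The two largest elements of a set reserved in item 1 determine $z$ and the base $(\tau,A)$, and hence $\rho=A[z+1]$. So item 1 reserves pairwise distinct sets, and it takes at most one admissible set from each new string. Item 2 takes at most one more. All sets chosen here have maximum $z$. Thus each reserved set belongs to exactly one string and differs from all sets $U(\rho)$.

Put $C(\rho)=N\setminus\mathrm{Neg}(\rho)$. The *provisional lessons* belonging to a long string $\rho$ are the following.

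(I) If $(\rho,A)$ is an anchor: $(\mathrm{Pos}(\rho),\,U(\rho),\,A)$.

(II) If $\rho$ is new and is not the string of an anchor: $(\mathrm{Pos}(\rho),\,U(\rho),\,C(\rho))$.

(III) If $R(\rho)$ is defined, let $A$ be $B(\rho)$ when $\rho$ is old, and the language of the anchor with string $\rho$ otherwise. In both cases $A\subseteq C(\rho)$. If $A\ne C(\rho)$, take $(\mathrm{Pos}(\rho)\cup\{y\},\,R(\rho),\,C(\rho))$, where $y=\min(C(\rho)\setminus A)$.

Each provisional lesson $(P,Q,H)$ belonging to $\rho$ satisfies

$$\rho\prec H,\qquad \mathrm{Pos}(\rho)\subseteq P,\qquad Q\subset\mathrm{Neg}(\rho),\qquad \max Q=|\rho|-1. \tag{1}$$

**Lemma 5.**

(a) *Every r.e. set with at least six zeros is the language of a provisional lesson.*

(b) *No two provisional lessons clash.*

(c) *There is a partial $K$-recursive function $f$ on five-element sets with the following properties. When defined, $f(Q)$ is a finite list of exactly the provisional lessons with negative set $Q$, each given as a pair $(P,e)$ with $W_e$ its language. If such a lesson exists, then $f(Q)$ is defined.*

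**Proof.** (a) Coinfinite sets have lessons of type (I), by Lemma 4. A cofinite set with at least six zeros is $C(\rho)$ for a long $\rho$. It has a lesson of type (II) or (III), unless it equals the anchor language $A$ in (III). In that case it has a lesson of type (I).

(b) Suppose $(P,Q,H)$ and $(P',Q',H')$ clash. Let them belong to $\rho$ and $\rho'$, with $|\rho|\le|\rho'|$. By (1), the inclusions $P\subseteq H'$ and $P'\subseteq H$ give $\rho\preceq\rho'$.

If $\rho=\rho'$, the lessons have types (I) and (III), and $y$ prevents a clash. So $|\rho|<|\rho'|$. If $H=C(\rho)$, then $|\rho'|-1\in Q'\cap H$, which is impossible. Hence $(\rho,H)$ is an anchor, and it covers $\rho'$.

*Case 1: $\rho'$ is new.* Then $Q'$ is admissible and contains $x(\rho')$. By Lemma 4(a), $x(\rho')\in B(\rho')\subseteq H$. This contradicts $Q'\cap H=\emptyset$.

*Case 2: $\rho'$ is old, with base $(\tau,A)$.* The second lesson has type (III). If $(\tau,A)=(\rho,H)$, then $y\in P'\setminus H$. Otherwise $|\rho|<|\tau|$ and $(\rho,H)$ covers $\tau$. Then $x(\tau)\in B(\tau)\subseteq H$, while $x(\tau)\in R(\rho')=Q'$. Both alternatives contradict the clash.

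(c) Using $K$, carry out the construction and the assignment of sets through step $\max Q$. If $Q$ is not reserved, list the lessons of types (I) and (II) with $U(\rho)=Q$. If $Q=R(\rho)$, search for the number $y$ in (III), and output that one lesson when $y$ is found. The search diverges only if there is no provisional lesson with negative set $Q$. $\square$

We now remove the oracle. Part (c) of the next lemma prepares for the finite languages.

**Lemma 6.** *There is an effective sequence of lessons, all with five-element negative sets, such that:*

(a) *every infinite r.e. set with at least five zeros is the language of one of them;*

(b) *no two of them clash;*

(c) *for each finite $D$, only finitely many lessons $(P,Q,H)$ of the sequence satisfy $P\subseteq D\subset H$, and some three-element set $X\subseteq\overline D$ meets the languages of all of these.*

**Proof.** We approximate $f$ by the method of true stages [19]. Let $k_0,k_1,\ldots$ be a recursive enumeration of $K$ without repetition. Run the program for $f(Q)$ for $n$ steps with oracle $\{k_0,\ldots,k_n\}$. If it halts and has queried only numbers below $k_n$, let $g(Q,n)$ be its output, read as a finite list of pairs $(P,e)$. Otherwise let $g(Q,n)$ be the empty list.

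If $f(Q)$ is defined, then $g(Q,n)$ converges to it. If not, $g(Q,n)$ is empty for each of the infinitely many $n$ such that all later $k_{n'}$ exceed $k_n$. Therefore $g(Q,n)$ converges whenever $Q$ has a provisional lesson. Moreover, whenever it converges, its limit lists exactly the provisional lessons with negative set $Q$.

Fix an injective recursive function $s(Q,n)$, increasing in $n$, with $s(Q,0)>\max Q$. Call $s(Q,n)$ a *restart* of $Q$ if $n=0$ or $g(Q,n)\ne g(Q,n-1)$. Let $b(Q)\le\infty$ be the supremum of the restarts of $Q$, and put

$$Z_Q=\{x\in N\mid x\le b(Q)\}\setminus Q .$$

The sets $Z_Q$ are uniformly r.e. The finite values $b(Q)$ are pairwise distinct.

*Lessons issued for $Q$.*

1. Issue $(\{s(Q,0)\},\,Q,\,Z_Q)$.
2. For each restart $r=s(Q,n)$, take the list $g(Q,n)$ and append an *extra pair*, consisting of $[0,\max Q]\setminus Q$ and a grammar for $\overline Q$.
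3. For each pair $(P,e)$ in this list, search for a $t>r$ such that $Q$ has no restart in $[r+1,t]$, $P\subseteq W_{e,t}\setminus Q$, and $W_{e,t}$ contains some $v>r$. On the first success, issue $(P\cup\{v\},Q,H)$, where
$$H=\begin{cases}W_e\setminus Q,&\text{if } r=b(Q),\\ Z_Q,&\text{otherwise.}\end{cases}$$

To enumerate $H$, enumerate $W_{e,t'}\setminus Q$ for successive $t'$ until the next restart $r'$ is reached, if ever. From then on enumerate $Z_Q$. This is correct, because everything enumerated before $r'$ lies in $[0,r')\setminus Q\subseteq Z_Q$. Dovetailing over all $Q$ gives an effective sequence of lessons.

Call a lesson *kept* if it was issued in item 3 with $r=b(Q)$, and *abandoned* otherwise. An abandoned lesson has language $Z_Q$. A kept lesson is either a provisional lesson with one positive example added, or an *extra lesson* with language $\overline Q$. Every lesson $(P,Q,H)$ issued satisfies

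$$\max Q<\max P. \tag{2}$$

(a) An infinite r.e. set with at least six zeros has a provisional lesson, say with negative set $Q$. Then $b(Q)$ is finite, and the search for this lesson succeeds after the last restart. A set $\overline Q$ with exactly five zeros equals $Z_Q$ if $b(Q)=\infty$. Otherwise it is the language of a kept extra lesson.

(b) Two kept lessons that come from provisional lessons do not clash, by Lemma 5(b). So suppose that an abandoned or extra lesson $(P,Q,H)$ clashes with $(P',Q',H')$. The set $H\cup Q$ is an initial segment of $N$, possibly all of $N$. It contains $P'$, and hence $Q'$ by (2). Since $Q'\cap H=\emptyset$, we get $Q'\subseteq Q$. Both sets have five elements, so $Q'=Q$.

Two abandoned lessons for $Q$ have the same language. A kept lesson for $Q$ has a positive example $v>b(Q)$, so it clashes with no abandoned lesson for $Q$. Finally, the kept extra lesson has all of $[0,\max Q]\setminus Q$ among its positive examples. By (1), this set contains a zero of the language of any provisional lesson for $Q$. So no clash is possible.

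(c) Each lesson has a positive example at least as large as the restart from which it came. Each number is a restart of at most one $Q$ and gives rise to finitely many lessons. Hence only finitely many lessons satisfy $P\subseteq D\subset H$. If there are none, any $X$ will do. Otherwise let $d=\max D$. By (2), these lessons all have $\max Q<d$. Divide them into three groups.

- *Kept lessons of type (I).* Their anchors $(\rho,H)$ satisfy $\mathrm{Pos}(\rho)\subseteq D\subseteq H$ and $|\rho|\le d$, so they cover $D[d+1]$. By Lemma 4(a) their languages form a chain. An element outside $D$ of the smallest language lies in all of them.
- *Abandoned lessons with $b(Q)=d$.* There is at most one such $Q$. An element of $Z_Q\setminus D$ lies in the language of each of these lessons.
- *All others.* Their languages are of the form $C(\rho)$ or $\overline Q$, with largest zero $\max Q$, or of the form $Z_Q$ with $b(Q)>d$. They all contain $d+1$.

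This gives at most three numbers outside $D$. Add further numbers outside $D$ if necessary. $\square$

**Proof of Theorem 4.** To the lessons $(P_i,Q_i,H_i)$ of Lemma 6 we add two kinds of lessons with smaller negative sets.

(IV) For each $F$ with $1\le\mathrm{card}(F)\le4$, add $([0,\max F]\setminus F,\;F,\;\overline F)$. Also add $(\emptyset,\emptyset,N)$.

(V) Fix an injective recursive function $u$ with $u(D,X,t)>\max(D\cup X)+1$. For each finite $D$, each three-element $X\subseteq\overline D$ and each $t$, let $F=X\cup\{u(D,X,t)\}$. Call $(D,X,t)$ *spoiled* if

$$\exists i\;\bigl[\,P_i\subseteq D\subset H_i\ \text{ and }\ H_{i,t}\cap X=\emptyset\,\bigr].$$

Add the lesson $(D,F,H)$, where $H=\overline F$ if the triple is spoiled, and $H=D$ otherwise.

Being spoiled is an r.e. condition, and $D\subseteq\overline F$. So the enlarged sequence is effective.

Every r.e. language occurs in it. For infinite languages this follows from Lemma 6(a) and (IV). For finite $D$, take $X$ from Lemma 6(c). Then $(D,X,t)$ is unspoiled for all large $t$.

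It remains to exclude clashes that involve an added lesson.

*Case 1: one of the two lessons is an unspoiled lesson $(D,F,D)$ of type (V), coming from $(D,X,t)$.* A clash with $(P_i,Q_i,H_i)$ would give $P_i\subseteq D\subset H_i$ and $H_i\cap X=\emptyset$, so the triple would be spoiled. A clash with another unspoiled lesson $(D',F',D')$ would give $D\subseteq D'\subseteq D$, so the languages would be equal.

Every remaining lesson has the form $(P',F',\overline{F'})$ with $\mathrm{card}(F')\le4$. A clash would give $F\subseteq F'$, and hence $F=F'$. Since $\max F$ determines $(D,X,t)$, the other lesson has type (IV). Then $\max F-1\in P'\setminus D$, so there is no clash.

*Case 2: neither lesson is of that kind.* Then one of them has the form $(P,F,\overline F)$ with $\mathrm{card}(F)\le4$. The negative set $F'$ of the other is contained in $F$, so the other lesson does not come from Lemma 6. Its language is therefore $\overline{F'}$. The clash also gives $F\subseteq F'$, so the languages are equal, a contradiction.

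Lemma 2 now yields the theorem. $\square$

The same hypothesis space, good examples and learner serve every subclass of $\mathcal E$.

**Corollary 3.** *CInfGEx is the collection of all indexable classes of r.e. languages. In particular, $\mathit{InfBc}\subseteq\mathit{CInfGEx}$.*

Our last result shows that the number five in Theorem 4 cannot be lowered to one.

**Theorem 5.** *$\mathcal E$ is not PInfGEx-identifiable with at most one negative good example for each index.*

**Proof.** Otherwise, Lemma 2 gives an effective sequence of pairwise non-clashing lessons $(P_i,Q_i,H_i)$ that covers $\mathcal E$ and has $\mathrm{card}(Q_i)\le1$. The absence of clashes implies:

$(\dagger)$ If $P_j\subseteq H_i\subset H_j$, then $Q_i$ meets $H_j$.

Consequently, if $P_j\cup P_k\subseteq H_j\cap H_k$, then $H_j$ and $H_k$ are comparable under inclusion. Indeed, suppose they are not, and take $i$ with $H_i=H_j\cap H_k$. By $(\dagger)$, the only element of $Q_i$ lies in both $H_j$ and $H_k$. So it lies in $H_i$, which is impossible.

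We construct a recursive set $L$ by extending a string $\sigma$, initially empty.

*Stage $j$.*

1. Append at least one $1$ to $\sigma$, and enough of them that $P_j\subseteq[0,|\sigma|)$. If $P_j\not\subseteq\mathrm{Pos}(\sigma)$, end the stage.
2. Search for $k$, $x\in Q_k$ and $y\in H_k\setminus P_k$ such that $x,y\ge|\sigma|$, $\mathrm{Pos}(\sigma)\subseteq H_k$ and $P_k\cap\mathrm{Neg}(\sigma)=\emptyset$.
3. Extend $\sigma$ so that it has ones on $P_k\cup\{x\}$ and a zero at $y$.

*End of stage $j$.*

To see that the search succeeds, take $i$ with $H_i=N\setminus\mathrm{Neg}(\sigma)$. Choose $x\ge|\sigma|$ outside $P_i$, and take $k$ with $H_k=H_i\setminus\{x\}$. Then $Q_k=\{x\}$ by $(\dagger)$, and any large $y$ will do.

Now $L=H_j$ for some $j$. Since $P_j\subseteq L$, stage $j$ reaches steps 2 and 3. Hence $P_j\cup P_k\subseteq H_j\cap H_k$. But $x\in H_j\setminus H_k$ and $y\in H_k\setminus H_j$, a contradiction. $\square$

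## 6 Concluding remarks

We have determined three of the four class comprising types of learning r.e. languages from good examples:

$$\mathit{CTxtGFin}=\mathit{TxtSdBc},\qquad \mathit{CInfGFin}=\mathit{InfBc},\qquad \mathit{CInfGEx}=\{\mathcal L\mid\mathcal L\text{ is indexable}\}.$$

The fourth type, *CTxtGEx*, is incomparable with *TxtBc*. These results answer the three questions of [12]. With informant examples, the picture for r.e. languages is thus the same as the one found for recursive functions in [8]. In both informant constructions the learner succeeds on the whole hypothesis space.

Two problems remain. The least number of negative good examples needed for $\mathcal E$ lies between two and five, and we do not know its value. We also have no characterization of *CTxtGEx* in terms of a standard learning type.
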